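\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\te}{\tilde{\mathbb{E}}}
\newcommand{\T}{\top}
\newcommand{\I}{\mathcal{I}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large Semi-supervised Regression with Many Coefficients:\\[2pt]
Inference beyond Square-root Sparsity}

\medskip Claude. Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
We study a vector of $m$ regression coefficients when labels are missing at random, the propensity score is logistic with $s$ of $p$ features active, and the outcome regression is arbitrary. For fixed $m$, existing methods require $s\log p=o(\sqrt N)$, where $N$ is the sample size. We show that the requirement becomes weaker as $m$ grows. For large $p$, the minimax Euclidean error is of order $\sqrt{m/N}+s\log p/N$, and Wald intervals are valid for almost all coefficients as long as $s\log p=o(\sqrt{Nm})$. Our estimator is of augmented inverse probability weighted form. Its outcome fit calibrates the inner products between residual moment vectors. A polynomial-time version has nuisance error at most of order $(s\log p/N)(1+m/\log p)^{1/4}$, apart from a term negligible beside $\sqrt{m/N}$. We prove a matching lower bound for low-degree statistics. We also give joint confidence regions and an extension to covariate shift.

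\section{Introduction}

Semi-supervised learning (SSL) and covariate shift transfer learning (CSTL) combine labeled observations with observations whose outcome is unknown. When labeling depends on the covariates, a regression for the whole population is usually fitted by augmented inverse probability weighting (AIPW; \citealp{rrz}). This requires a propensity score (PS) model and an outcome regression (OR) model. With high-dimensional covariates, regularization of these models biases the fitted regression.

Building on \citet{tan}, \citet[Theorem 1]{twt} prove asymptotic normality of an AIPW estimator of the coefficient vector when the PS model is correct and the OR model may be wrong. Their theorem has three restrictions. The number $m$ of coefficients is fixed. The limit of the misspecified OR fit must be sparse. The PS sparsity $s$ must satisfy $s\log p=o(\sqrt N)$, where $p$ is the number of PS features and $N$ is the sample size.

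Write $\ell=\log(pN)$. For a scalar target, \citet{ws} and \citet{lww} remove the second restriction and obtain a nuisance error of order $s\ell/N$. \citet{gu} obtain a related second-order error for black-box learners. The third restriction is in general necessary for scalar targets; see \citet{cg} and \citet{bcnz} for lower bounds of this kind. For targets of growing dimension, orthogonal learning bounds the nuisance error by a product of the PS and OR errors \citep{sc,fs,kennedy}. That product is of order $\sqrt{s\ell/N}$ when the OR fit is inconsistent. The other available approach calibrates the nuisance fits separately for each coordinate \citep{bn,zhou}. Even with the best scalar guarantee in every coordinate, it gives a Euclidean bound of $\sqrt m\,s\ell/N$.

We relax all three restrictions, and make two contributions.

First, we allow any $m$ with $m\log m=o(N)$, with no sparsity of the target and no model for the OR function. For each integer $1\le d\le\lceil m/\ell\rceil$ we construct an AIPW estimator, computable in $p^{O(d)}\mathrm{poly}(N)$ operations, whose nuisance error is
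\begin{equation}\label{eq:intro}
O_p\Big\{\frac{s\ell}{N}\Big(1+\frac{m}{d\ell}\Big)^{1/4}\Big\}+o_p\Big(\sqrt{\frac mN}\Big).
\end{equation}
In polynomial time, the factor $\sqrt m$ is thus replaced by $(1+m/\ell)^{1/4}$. For the largest $d$ it disappears. As an example, let $m=N^{1/2}$ and ignore logarithms. The earlier bounds give the parametric rate up to $s=N^{1/2}$. We obtain that rate, and valid intervals for almost all coefficients, up to $s=N^{5/8}$ in polynomial time and up to $s=N^{3/4}$ in general.

Second, we prove matching lower bounds for large $p$. The rate $\sqrt{m/N}+s\ell/N$ is minimax. For statistics of degree $d\ell$, the factor in \eqref{eq:intro} is unavoidable, including its logarithms, until the error reaches the uncorrected level $\sqrt{s\ell/N}$.

The construction draws on several known ideas. Fitting residuals to be uncorrelated with a family of tests is multiaccuracy \citep{hkrr}, which \citet{kim} connect to propensity weighting. It can be achieved online by exponential weights; see \citet{lnr} for a recent treatment. Controlling one squared norm through its sequential cross terms is the idea of \citet{vovk}. Entrywise control of a Gram matrix, and the trade-off between running time and accuracy, appear in sparse principal component analysis \citep{br,dkwb}. Our new step is to enforce such entrywise control on the Gram matrix of the calibration errors, through the choice of the OR fit.

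Section \ref{sec:setup} gives the setup and Section \ref{sec:method} the estimator. Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:comp} compares them with earlier results. Section \ref{sec:ext} treats CSTL, and Section \ref{sec:sum} concludes. Proofs are in the Supplementary Material.

\section{Setup and preliminaries}\label{sec:setup}

\subsection{Data and target parameters}

We observe $N$ independent copies of $O=(X,R,RY)$, where $R\in\{0,1\}$ indicates that the outcome $Y$ is labeled. Let $Z\in\mathbb R^m$ be a sub-vector of $X$, and let $\psi$ be an increasing inverse link with derivative $\psi_1$. The target $\beta^*$ solves
\[
\E[\{Y-\psi(\beta^{*\T}Z)\}Z]=0 .
\]
The regression model need not be correct. Put $\varepsilon=Y-\psi(\beta^{*\T}Z)$ and $\Gamma=\E\{\psi_1(\beta^{*\T}Z)ZZ^\T\}$.

The distribution and all dimensions may change with $N$. We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the Euclidean, operator and nuclear norms, and $[x]_B=\max\{-B,\min(x,B)\}$. When applied to a fitted function, $\E$ averages over a new observation with the fit held fixed. The letters $c,C$ denote positive constants that depend only on the constants in the assumptions and the tuning constant $A$ below.

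\subsection{General assumptions}

Let $\pi^*=\P(R=1\mid X)$, $w^*=(1-\pi^*)/\pi^*$ and $\phi^*=\E(Y\mid X)$.

\begin{ass}\label{a:mar}
$Y$ and $R$ are independent given $X$.
\end{ass}

\begin{ass}\label{a:pos}
$|\logit\pi^*(X)|\le B-1$ almost surely, for a known constant $B\ge2$.
\end{ass}

\subsection{AIPW estimating equations}

For functions $w$ and $\phi$ of $X$, the AIPW estimating function is
\[
\tau(O;\beta,w,\phi)=\{\phi+R(1+w)(Y-\phi)-\psi(\beta^\T Z)\}Z .
\]
By Assumption \ref{a:mar}, its mean at $\beta^*$ is
\begin{equation}\label{eq:bias}
b(w,\phi)=\E\{\pi^*(w-w^*)(\phi^*-\phi)Z\}.
\end{equation}
At $w=w^*$ the mean is zero for every $\phi$, and the covariance is
$\Lambda(\phi)=\E[\{\varepsilon^2+w^*(Y-\phi)^2\}ZZ^\T]$.
Let $\Sigma(\phi)=\Gamma^{-1}\Lambda(\phi)\Gamma^{-1}$. The semiparametric efficiency bound is $\Sigma(\phi^*)$.

\section{Method}\label{sec:method}

\subsection{Model specification for nuisance parameters}

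Let $F=F(X)\in\mathbb R^{p+1}$ be known features. The PS model is
\begin{equation}\label{eq:ps}
\logit\pi^*(X)=\bar\gamma^\T F+a(X),
\end{equation}
where $\bar\gamma$ is sparse and $a$ is zero or negligible. No model is imposed on $\phi^*$.

To motivate the method, let $\hat w$ be the fitted odds and $\Delta=\hat\gamma-\bar\gamma$ the PS error. The leading term of $b(\hat w,\phi)$ is $-Q(\phi)\Delta$, where
\[
Q(\phi)=\E\{R\hat w(Y-\phi)ZF^\T\}\in\mathbb R^{m\times(p+1)} .
\]
Calibration against the interactions $Z\otimes F$, as in \citet{twt}, aims to make each entry of $Q$ of order $\sqrt{\ell/N}$. The triangle inequality then gives $\|Q\Delta\|\le C\sqrt{m\ell/N}\,\|\Delta\|_1$. This is tight only if the relevant columns of $Q$ are aligned. We choose $\phi$ so as to prevent alignment.

\subsection{Estimation procedures}

Split the sample into blocks $\I_1,\I_2$ of size $T\le N/3$ and a block $\I_3$ of size $N_0=N-2T$. Let $\te_j$ denote the average over $\I_j$, and put $\lambda=\sqrt{\ell/T}$. Fix an integer $1\le d\le\lceil m/\ell\rceil$.

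\paragraph{(a) Initial fits.} For a constant $A$, let $\hat\gamma$ minimize
\[
\te_1\{\log(1+e^{\gamma^\T F})-R\gamma^\T F\}+A\lambda\|\gamma\|_1,
\]
and put $\hat w=\exp(-[\hat\gamma^\T F]_B)$. Using $\I_1$ only, choose any OR fit $\tilde\phi$ and any weight function $\omega$ with values in $(0,1]$. The default is $\omega=1$. Other weights are used only in Section \ref{sec:var}.

\paragraph{(b) Calibration of inner products.} Let $\mathcal U_d$ be the set of averages of $d$ signed coordinate vectors in $\mathbb R^{p+1}$, with repetition allowed. Let $\mathcal A$ be the set of triples $e=(u,u',\theta)$ with $u,u'\in\mathcal U_d$ and $\theta\in\{1,1/2,1/4,\ldots\}\cap[N^{-2},1]$. Index $\I_2$ by $t=1,\ldots,T$. Start from the $m\times(p+1)$ matrix $H_0=0$ and the weights $q_{0,e}=1/|\mathcal A|$, and write $V_t=1+\sum_e q_{t,e}$. At step $t$, define the functions
\begin{align*}
x_{t,e}(X)&=\theta\,\hat w(X)\,(u^\T F)\,(Z^\T H_{t-1}u'),\\
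g_t(X)&=\frac{T}{d\ell\,\omega(X)}\sum_{e\in\mathcal A}\frac{q_{t-1,e}}{V_{t-1}}\cdot\frac{x_{t,e}(X)}{1+2B^2x_{t,e}(X)^2},
\qquad \phi_t=\tilde\phi+[g_t]_B .
\end{align*}
Then read observation $t$. With $\rho_t=R_t\{Y_t-\phi_t(X_t)\}$ and $x=x_{t,e}(X_t)$, update
\[
H_t=H_{t-1}+\rho_t\hat w(X_t)Z_tF_t^\T,
\qquad
q_{t,e}=q_{t-1,e}\,\frac{1+\rho_tx+\rho_t^2x^2/2}{1+2B^2x^2}.
\]
The final OR fit is $\hat\phi=T^{-1}\sum_{t=1}^T\phi_t$. The quadratic numerator is borrowed from \citet{catoni}, and the mixing over step sizes $\theta$ from \citet{kve}.

\paragraph{(c) Target parameter.} Write $\tau_i(\beta)=\tau(O_i;\beta,\hat w,\hat\phi)$, and let $\hat\beta$ solve $\te_3\tau(\beta)=0$. The sandwich estimator is $\hat\Sigma=\hat\Gamma^{-1}\hat\Lambda\hat\Gamma^{-1}$, where $\hat\Gamma=\te_3\{\psi_1(\hat\beta^\T Z)ZZ^\T\}$ and $\hat\Lambda=\te_3\{\tau(\hat\beta)\tau(\hat\beta)^\T\}$. For joint inference we invert a statistic of the type used by \citet{cq}:
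\[
\mathcal C=\Big\{\beta:\ \|\beta-\hat\beta\|\le1,\ \ \sum_{i\ne k}\tau_i(\beta)^\T\tau_k(\beta)\le z_\eta\Big[2\sum_{i\ne k}\{\tau_i(\beta)^\T\tau_k(\beta)\}^2\Big]^{1/2}\Big\}.
\]
The sums run over $\I_3$, and $z_\eta$ is the upper $\eta$ quantile of the standard normal distribution.

The procedure does not use $s$. Step (b), including evaluation of $\hat\phi$ on $\I_3$, takes $O\{N^2(mp+d|\mathcal A|)\}$ operations, and $|\mathcal A|\le(2p+2)^{2d}(1+2\log_2N)$.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Properties of the estimators for nuisance parameters}

Fix constants $K\ge1$ and $\xi_0>1$.

\begin{ass}[Conditions on the PS model]\label{a:ps}
Model \eqref{eq:ps} holds, and:
\begin{itemize}
\item[(i)] $\|F\|_\infty\le K$, $\|a\|_{L_2}\le K/N$, and $\|u^\T F\|_{L_4}\le K\|u^\T F\|_{L_2}$ for all $u$;
\item[(ii)] $\bar\gamma$ vanishes outside a set $S$ with $1\le|S|\le s$, and $\|u_S\|_1^2\le Ks\,\E(u^\T F)^2$ whenever $\|u_{S^c}\|_1\le\xi_0\|u_S\|_1$;
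\item[(iii)] $s\ell=o(T)$.
\end{itemize}
\end{ass}

\begin{ass}[Condition on the initial OR fit]\label{a:or}
With probability tending to one, $\E\{(Y-\tilde\phi)^4\mid X\}\le B^4$ almost surely.
\end{ass}

\begin{ass}[Conditions on the target model]\label{a:z}\leavevmode
\begin{itemize}
\item[(i)] $\|Z\|_\infty\le K$ and $m\log(2m)=o(T)$;
\item[(ii)] $0\le\psi_1\le K$, and $\psi_1$ is $K$-Lipschitz;
\item[(iii)] $\E\varepsilon^4\le K$, and $\E\{(1+\varepsilon^4)(v^\T Z)^4\}\le K$ for all unit vectors $v$;
\item[(iv)] the smallest eigenvalues of $\Gamma$ and $\E(\varepsilon^2ZZ^\T)$ are at least $1/K$.
\end{itemize}
\end{ass}

Assumption \ref{a:or} does not require $\tilde\phi$ to converge. For bounded $Y$, the choice $\tilde\phi=0$ is allowed. The first proposition is a standard Lasso bound \citep{vdg}, in the form that we need.

\begin{pro}\label{p:ps}
Let Assumptions \ref{a:pos}, \ref{a:ps} and \ref{a:z} hold, let $A$ be a sufficiently large constant, and put $M=\E(FF^\T)$. With probability tending to one, $\hat w$, $w^*$ and $\max_jM_{jj}$ are at most $C$, and for all $u,v$,
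\begin{gather}
\lambda\|\Delta\|_1+\Delta^\T M\Delta+\E(\hat w-w^*)^2\le Cs\lambda^2,\label{eq:p1}\\
\E|v^\T Z\,(\hat w-w^*+\hat w\Delta^\T F)|\le Cs\lambda^2\|v\|,\label{eq:p2}\\
\E\{\hat w^2(u^\T F)^2(v^\T Z)^2\}\le C\,u^\T Mu\,\|v\|^2.\label{eq:p3}
\end{gather}
\end{pro}

The next result is the main step. Let $\E_2$ denote expectation over $\I_2$ given $\I_1$, and put $\mathcal R(\phi)=\E\{\pi^*\omega(\phi-\phi^*)^2\}$.

\begin{pro}\label{p:or}
Let Assumptions \ref{a:mar} and \ref{a:z}(i) hold, and let $N$ be large. Suppose that the bounds in Assumption \ref{a:or} and Proposition \ref{p:ps} hold. Then, for every vector $h\in\mathbb R^{p+1}$ determined by $\I_1$,
\begin{equation}\label{eq:key}
\E_2\|Q(\hat\phi)h\|^2\le C\Big\{\frac{m+\ell}{T}\,h^\T Mh+\frac{\ell}{T}\Big(1+\frac m{d\ell}\Big)^{1/2}\|h\|_1^2\Big\}.
\end{equation}
Moreover, $\E_2\exp[d\ell\{\mathcal R(\hat\phi)-\mathcal R(\tilde\phi)\}/2]\le2$.
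\end{pro}

In \eqref{eq:key}, the full dimension $m$ multiplies only $h^\T Mh$. For $h=\Delta$, the bound on this quantity is smaller than the bound on $\|h\|_1^2$ by a factor $s$. The last assertion shows that calibration does not worsen the initial fit asymptotically.

\subsection{Large sample properties of the proposed estimator}

Define
\[
r_N=\min\Big\{\sqrt{\frac{s\ell}{T}},\ \ \frac{s\ell}{T}\Big(1+\frac m{d\ell}\Big)^{1/4}+\frac{\sqrt{ms\ell}}{T}\Big\}.
\]

\begin{thm}\label{t:main}
Let Assumptions \ref{a:mar}--\ref{a:z} hold, and let $A$ be a sufficiently large constant.

(i) With probability tending to one, $\hat\beta$ exists and is unique. It satisfies
\[
\big\|\hat\beta-\beta^*-\Gamma^{-1}\te_3\,\tau(O;\beta^*,w^*,\hat\phi)\big\|=O_p(r_N)+o_p(\sqrt{m/N}),
\]
and $\|\hat\beta-\beta^*\|=O_p(\sqrt{m/N}+r_N)$. Also $\|\hat\Sigma-\Sigma(\hat\phi)\|_*=o_p(m)$.

(ii) Suppose that $r_N=o(\sqrt{m/N})$. For any nonrandom orthonormal basis $c_1,\ldots,c_m$,
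\[
\frac1m\sum_{j=1}^m\sup_x\Big|\P\Big\{\frac{c_j^\T(\hat\beta-\beta^*)}{(c_j^\T\hat\Sigma c_j/N_0)^{1/2}}\le x\Big\}-\Phi(x)\Big|\to0,
\]
where $\Phi$ is the standard normal distribution function. Hence the intervals $c_j^\T\hat\beta\pm z_{\eta/2}(c_j^\T\hat\Sigma c_j/N_0)^{1/2}$ have coverage tending to $1-\eta$, uniformly over all but $o(m)$ indices. For fixed $m$, $\sqrt{N_0}\,\hat\Sigma^{-1/2}(\hat\beta-\beta^*)\to\mathrm N(0,I_m)$ in distribution.

(iii) Suppose that $m\to\infty$ and $r_N=o(m^{1/4}/\sqrt N)$. Then $\P(\beta^*\in\mathcal C)\to1-\eta$, and $\mathcal C$ has diameter $O_p(\sqrt{m/N})$. Further, $\P(\beta_N\in\mathcal C)\to0$ for any nonrandom $\beta_N$ with $\sqrt N\|\beta_N-\beta^*\|/m^{1/4}\to\infty$.

(iv) Suppose that $\omega=1$ and $\E(\tilde\phi-\phi^*)^2=o_p(1)$, at any rate. Then $\hat\phi$ may be replaced by $\phi^*$ in (i), so the leading term is the efficient influence function.
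\end{thm}

For $T=\lfloor N/3\rfloor$, the term $\sqrt{ms\ell}/T$ is $o(\sqrt{m/N})$, which gives \eqref{eq:intro}. If also $d=\lceil m/\ell\rceil$, then
\begin{equation}\label{eq:rate}
\|\hat\beta-\beta^*\|=O_p\big(\sqrt{m/N}+s\ell/N\big),
\end{equation}
and (ii) applies whenever $s\ell=o(\sqrt{Nm})$. If the rate conditions hold for this $T$, they also hold when $T/N\to0$ sufficiently slowly. Then $N_0/N\to1$, and splitting has no first-order cost.

\subsection{Lower bounds}

Let $\mathcal P$ be the class of distributions that satisfy the non-asymptotic conditions in Assumptions \ref{a:mar}--\ref{a:z} with the identity link, $|Y|\le1$, $\tilde\phi=0$, $B=2$ and a large absolute constant $K$. A statistic has \emph{degree $D$} if it is a sum of functions that each depend on at most $D$ observations. This includes all polynomials of degree $D$ and all U-statistics of order $D$. Every statistic has degree $N$. Put
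\[
\underline r_D=\min\Big\{\sqrt{\frac{s\ell}N},\ \frac{s\ell}N\Big(1+\frac mD\Big)^{1/4}\Big\}.
\]

\begin{thm}\label{t:low}
Suppose that $m\le N$, $s\ell\log N=o(N)$ and $p\ge s^2N^{c_0}$ for a constant $c_0>0$. There is $c>0$ such that the following hold for large $N$ and all $1\le D\le N$.

(i) There are $P_0\in\mathcal P$ with $\beta^*=0$, and a prior on members of $\mathcal P$ with $\min_j|\beta_j^*|\ge c\,\underline r_D/\sqrt m$, such that every statistic $f$ of degree $D$ satisfies
\[
(\E_{\rm mix}f-\E_0f)^2\le(e^{s/\sqrt p}-1)\Var_0(f).
\]
Here $\E_0$ refers to sampling from $P_0$, and $\E_{\rm mix}$ averages over the prior and the sample.

(ii) Every estimator $\check\beta$ satisfies
$\sup_{\mathcal P}\P\{\|\check\beta-\beta^*\|\ge c(\sqrt{m/N}+s\ell/N)\}\ge c$.

(iii) If each coordinate of $\check\beta$ has degree $D$, then $\sup_{\mathcal P}(\E\|\check\beta-\beta^*\|^4)^{1/4}\ge c\,\underline r_D$.
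\end{thm}

By (ii), the rate \eqref{eq:rate} is minimax. With $D=N$, part (i) says that the two hypotheses are indistinguishable in total variation. If $s\ell/\sqrt{Nm}\to\infty$, they differ by much more than $N^{-1/2}$ in every coordinate. Intervals of length $O(N^{-1/2})$ then cannot have limiting average coverage above $1/2$ throughout $\mathcal P$. Similarly, if $s\ell/(N^{1/2}m^{1/4})\to\infty$, no region has both the coverage and the exclusion property of Theorem \ref{t:main}(iii). The exceptional indices in Theorem \ref{t:main}(ii) are also necessary: the proof shows that a single specified coordinate has minimax error at least $cs\ell/N$.

The low-degree heuristic \citep{kwb,bbhls} treats degree $D$ as a proxy for running time roughly $e^{D}$. At $D=d\ell$, the bound $\underline r_D$ agrees with $r_N$ for $T\asymp N$, up to constants and a term $o(\sqrt{m/N})$. This is evidence that our trade-off is optimal. It is not a proof of hardness for all algorithms.

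\section{Comparison with previous methods}\label{sec:comp}

\subsection{Sparsity conditions}

Table \ref{tab} lists the sufficient conditions. Its first row uses the better of the two earlier bounds, $\min(\sqrt{s\ell/N},\sqrt m\,s\ell/N)$. It grants that the scalar guarantees hold uniformly over coordinates.

\begin{table}[ht]
\centering
\caption{Each conclusion holds if $s\ell$ is of smaller order than the entry. Here $T\asymp N$ and $\ell\le m\le N^{2/3}$.}\label{tab}
\begin{tabular}{lcc}
\toprule
 & Parametric rate and almost all intervals & Joint region\\
\midrule
Earlier bounds & $\max(N^{1/2},m)$ & $\max(N^{1/2}m^{-1/4},m^{1/2})$\\
$d=1$ (polynomial time) & $\max\{N^{1/2}(m/\ell)^{1/4},m\}$ & $N^{1/2}\ell^{1/4}$\\
$d=\lceil m/\ell\rceil$ (minimax) & $N^{1/2}m^{1/2}$ & $N^{1/2}m^{1/4}$\\
\bottomrule
\end{tabular}
\end{table}

\citet{twt} assume neither two-sided overlap nor the fourth-moment condition on $F$. For fixed $m$ we do not need these either.

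\begin{cor}\label{c:fixed}
Let $m$ be fixed, $d=1$ and $s\ell/T=o(N^{-1/2})$. Replace Assumptions \ref{a:pos} and \ref{a:ps} by a correct logistic PS model that satisfies Assumption 3 of \citet{twt}. That assumption asks for bounded features, a PS bounded away from zero, and compatibility for $\E(Rw^*FF^\T)$ on a support of size $s$. In step (a), use their regularized calibrated estimator and $\hat w=\exp(-\hat\gamma^\T F)$. Then parts (i), (ii) and (iv) of Theorem \ref{t:main} hold.
\end{cor}

Since $s\le p+1$, the rate condition for $T\asymp N$ is equivalent to $s\log(1+p)=o(\sqrt N)$. Thus their normality and coverage conclusions hold for our estimator without any sparsity or compatibility condition on the OR model. We make explicit the moment and nondegeneracy conditions in Assumption \ref{a:z}(iii)--(iv). For a scalar mean, removing OR sparsity is due to \citet{ws}. The new part of Theorem \ref{t:main} is its dependence on $m$.

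\subsection{Variance comparison}\label{sec:var}

For fixed $m$, no precision need be lost for a contrast $v^\T\beta^*$ chosen in advance. Let $\vartheta=\Gamma^{-1}v$. The definition of $\Lambda$ gives
\[
v^\T\Sigma(\phi)v=v^\T\Sigma(\phi^*)v+\E\{w^*(\vartheta^\T Z)^2(\phi-\phi^*)^2\}.
\]
Let $\tilde\vartheta$ be a consistent estimate from $\I_1$. For a small constant $\omega_0$, take
\[
\omega=\min\big[1,\ \omega_0\{\hat w(1+\hat w)(\tilde\vartheta^\T Z)^2+N^{-1}\}\big].
\]
Then $\pi^*\omega/\omega_0-w^*(\vartheta^\T Z)^2$ tends to zero in $L_1$, in probability. The functions $\hat\phi-\phi^*$ and $\tilde\phi-\phi^*$ are bounded, so Proposition \ref{p:or} yields
\[
v^\T\Sigma(\hat\phi)v\le v^\T\Sigma(\tilde\phi)v+o_p(1).
\]
If $\tilde\phi$ is the OR fit of \citet{twt} and their assumptions hold, the right side is their asymptotic variance, up to $o_p(1)$.

\section{Extension to estimation of $\beta^{0*}$}\label{sec:ext}

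In CSTL, the target $\beta^{0*}$ solves $\E[(1-R)\{Y-\psi(\beta^\T Z)\}Z]=0$. Keep steps (a) and (b), and in step (c) use
\[
\tau^0(O;\beta,w,\phi)=[Rw(Y-\phi)+(1-R)\{\phi-\psi(\beta^\T Z)\}]Z .
\]
Insert the factor $1-R$ in $\Gamma$ and $\hat\Gamma$, and let $\Lambda(\phi)$ be the covariance of $\tau^0(O;\beta^{0*},w^*,\phi)$.

\begin{thm}\label{t:cstl}
With these changes, and with $\beta^{0*}$ in place of $\beta^*$ in the assumptions and conclusions, Theorem \ref{t:main} remains true.
\end{thm}

\section{Summary}\label{sec:sum}

The condition $s\log p=o(\sqrt N)$ is needed for a single specified coefficient. For the whole vector, and for almost all of its coordinates, the threshold is $\sqrt{Nm}$, even with an arbitrary OR function. Part of this gain is available in polynomial time.

Our results assume an essentially correct PS model and a labeling probability bounded away from zero. They do not provide the robustness to a wrong PS model that \citet{lww} obtain for scalar targets. The estimator that attains \eqref{eq:rate} for all $m$ takes exponential time. We have not studied finite-sample performance.

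\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}

\begin{center}{\Large Supplementary Material}\end{center}

Section \ref{s:tools} lists the known results that we use, and Section \ref{s:lem} proves two lemmas. The remaining sections prove the results of the paper.

\section{Technical tools}\label{s:tools}

Here $\te$ is an average over $n$ independent and identically distributed observations.

\begin{lem}[Symmetrization and contraction; \citealp{lt}]\label{l:con}
Let $f(O,\cdot)$ be $1$-Lipschitz with $f(O,0)=0$, and let $\sigma$ denote independent random signs. For a random vector $W$ and a bounded set $\mathcal U$,
\[
\E\sup_{u\in\mathcal U}|(\te-\E)f(O,u^\T W)|\le4\,\E\sup_{u\in\mathcal U}|\te(\sigma u^\T W)| .
\]
\end{lem}

\begin{lem}[Matrix Bernstein inequality; \citealp{tropp}]\label{l:mat}
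If $W\in\mathbb R^m$, $\|W\|^2\le Cm$, $\|\E WW^\T\|_\op\le C$ and $m\log(2m)=o(n)$, then $\|(\te-\E)WW^\T\|_\op=o_p(1)$.
\end{lem}

\begin{lem}[\citealp{hall}, Theorem 1, for the inner product kernel]\label{l:hall}
Let $W_i$ have mean zero and covariance $\Omega$. If $\{\tr\Omega^4+n^{-1}\E(W_1^\T W_2)^4\}/(\tr\Omega^2)^2\to0$, then $\sum_{i\ne k}W_i^\T W_k/\{n(2\tr\Omega^2)^{1/2}\}\to\mathrm N(0,1)$ in distribution.
\end{lem}

\begin{lem}[\citealp{hoeff}, Theorem 4]\label{l:hyp}
Let $J$ be the size of the intersection of two independent uniform $s$-subsets of $\{1,\ldots,p\}$. Then $\E e^{xJ}\le\{1+(s/p)(e^x-1)\}^s\le\exp(s^2e^x/p)$.
\end{lem}

\section{Technical lemmas}\label{s:lem}

\subsection{A lemma for the OR fit}

Write $L=d\ell$ and $\hat w_i=\hat w(X_i)$. Define the bilinear forms
\[
U_t(u,u')=\sum_{i\le t}\rho_i\hat w_i(u^\T F_i)(Z_i^\T H_{i-1}u').
\]

\begin{lem}\label{l:on}
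Under the conditions of Proposition \ref{p:or}, for all $(u,u',\theta)\in\mathcal A$ and $t\le T$,
\begin{equation}\label{eq:on}
\E_2U_t(u,u')\le C_1\theta T\,u^\T Mu\,\max_{i\le T}\E_2\|H_iu'\|^2+C_1L/\theta,
\end{equation}
with a constant $C_1\ge1$. Also $\E_2\exp[L\{\mathcal R(\hat\phi)-\mathcal R(\tilde\phi)\}/2]\le2$.
\end{lem}

\begin{proof}
Let $\mathcal F_t$ be generated by $\I_1$ and the first $t$ observations of $\I_2$. The functions $x_{t,e}$, $g_t$ and $\phi_t$ are determined by $\mathcal F_{t-1}$. Put $f=\phi^*-\tilde\phi$. Assumptions \ref{a:mar} and \ref{a:or} give $|f|\le B$ and
\[
\E(\rho_t\mid\mathcal F_{t-1},X_t)=\pi^*(f-[g_t]_B),\qquad \E(\rho_t^2\mid\mathcal F_{t-1},X_t)\le4B^2,
\]
with functions evaluated at $X_t$. All weights $q_{t,e}$ are positive. The update rule gives
\[
\E(q_{t,e}\mid\mathcal F_{t-1},X_t)\le q_{t-1,e}\Big\{1+\pi^*(f-[g_t]_B)\frac{x_{t,e}}{1+2B^2x_{t,e}^2}\Big\}.
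\]
Summing over $e$ and using the definition of $g_t$,
\[
\E(V_t\mid\mathcal F_{t-1},X_t)\le V_{t-1}\{1+(L/T)\,\pi^*\omega\,g_t(f-[g_t]_B)\}.
\]
Since $|f|\le B$, every real $g$ satisfies
\[
g(f-[g]_B)\le[g]_B(f-[g]_B)\le\tfrac12\{f^2-(f-[g]_B)^2\}.
\]
Averaging over $X_t$ therefore yields
\begin{equation}\label{eq:super}
\E(V_t\mid\mathcal F_{t-1})\le V_{t-1}\exp\Big[\frac L{2T}\{\mathcal R(\tilde\phi)-\mathcal R(\phi_t)\}\Big].
\end{equation}
Thus $V_t\exp[\frac L{2T}\sum_{i\le t}\{\mathcal R(\phi_i)-\mathcal R(\tilde\phi)\}]$ is a supermartingale that starts at $2$. As $V_T\ge1$ and $\mathcal R$ is convex, the second assertion follows.

Since $\mathcal R(\tilde\phi)\le B^2$, \eqref{eq:super} and Jensen's inequality also give $\E_2\log V_t\le\log2+LB^2/2$. For real $y$ we have $(1+y+y^2/2)(1-y+y^2/2)=1+y^4/4\ge1$, so $\log(1+y+y^2/2)\ge y-y^2/2$. With $x_i=x_{i,e}(X_i)$, it follows that
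\[
\log V_t\ge\log q_{t,e}\ge-\log|\mathcal A|+\theta U_t(u,u')-\sum_{i\le t}(\rho_i^2/2+2B^2)x_i^2 .
\]
The last sum has expectation at most $4B^2\sum_i\E_2x_i^2$. Since $X_i$ is independent of $H_{i-1}$ given $\I_1$, \eqref{eq:p3} gives $\E_2x_i^2\le C\theta^2u^\T Mu\,\E_2\|H_{i-1}u'\|^2$, which is finite. Finally $\log|\mathcal A|\le CL$. Taking expectations proves \eqref{eq:on}.
\end{proof}

\subsection{A lemma for the target model}

\begin{lem}\label{l:hess}
Under Assumption \ref{a:z}, for every sequence $\delta_N\to0$,
\[
\sup_{\|\beta-\beta^*\|\le\delta_N}\|\te_3\{\psi_1(\beta^\T Z)ZZ^\T\}-\Gamma\|_\op=o_p(1).
\]
\end{lem}

\begin{proof}
Lemma \ref{l:mat} proves the claim at $\beta=\beta^*$. It also gives $\|(\te_3-\E)ZZ^\T\|_\op=o_p(1)$. Fix $k>0$. By Lemma \ref{l:con},
\[
\sup_{\|v\|=1}|(\te_3-\E)\min\{(v^\T Z)^2,k\}|=O_p(\sqrt{km/N}).
\]
Subtracting, and using $(x-k)_+\le x^2/k$, we get $\sup_{\|v\|=1}\te_3\{(v^\T Z)^2-k\}_+\le K/k+o_p(1)$. Uniformly over unit $v$ and $\|\beta-\beta^*\|\le\delta_N$,
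\begin{align*}
\te_3\{|\psi_1(\beta^\T Z)-\psi_1(\beta^{*\T}Z)|(v^\T Z)^2\}
&\le Kk\,\te_3|(\beta-\beta^*)^\T Z|+K\,\te_3\{(v^\T Z)^2-k\}_+\\
&\le K^2/k+o_p(1).
\end{align*}
Let $k\to\infty$.
\end{proof}

\section{Proofs of Propositions \ref{p:ps} and \ref{p:or}}

\subsection{Proof of Proposition \ref{p:ps}}

Let $\mathcal L_u$ be the logistic loss at $\bar\gamma+u$ minus the loss at $\bar\gamma$. It is $1$-Lipschitz in $u^\T F$. Fix a nonrandom radius $r$. By Lemma \ref{l:con} and the bounded differences inequality, with probability at least $1-e^{-\ell}$,
\[
\sup_{\|u\|_1\le r}|(\te_1-\E)\mathcal L_u|\le C_2\lambda r,
\]
where $C_2$ depends only on $K$.

Put $k(y)=\log(1-\pi^*+\pi^*e^y)-\pi^*y$. This function is nonnegative and $1$-Lipschitz, and Assumption \ref{a:pos} gives $k(y)\ge c(y^2-y^4)$. Hence, when $u^\T Mu\le1/(2K^4)$,
\[
\E\mathcal L_u=\E k(u^\T F-a)-\E k(-a)\ge(c/2)\,u^\T Mu-2K/N .
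\]
Let $\mathcal B=\{u:\|u\|_1\le r,\ u^\T Mu\le1/(2K^4)\}$. Suppose that $u\in\mathcal B$ and that the penalized objective at $\bar\gamma+u$ is no larger than at $\bar\gamma$. Then
\[
(c/2)\,u^\T Mu+A\lambda\|u\|_1\le C_2\lambda r+2K/N+2A\lambda\|u_S\|_1 .
\]
Whether or not $u$ lies in the cone of Assumption \ref{a:ps}(ii), we have $\|u_S\|_1\le(Ks\,u^\T Mu)^{1/2}+\|u\|_1/(1+\xi_0)$. Take $A\ge4C_2(\xi_0+1)/(\xi_0-1)$. Young's inequality then gives
\[
(c/4)\,u^\T Mu+4C_2\lambda\|u\|_1\le C_2\lambda r+C_3s\lambda^2,
\]
with $C_3$ independent of $r$. For $r=C_3s\lambda/C_2$ we obtain $\|u\|_1\le r/2$ and $u^\T Mu\le Cs\lambda^2=o(1)$. So the sublevel set of the objective misses the boundary of $\mathcal B$. It is convex and contains $u=0$, so it lies inside $\mathcal B$. This proves that $\hat\gamma$ exists and that $\Delta$ satisfies \eqref{eq:p1}.

Let $y=\hat\gamma^\T F-\logit\pi^*=\Delta^\T F-a$. If $|y|\le1$, no clipping occurs and $w^*=\hat we^y$. Since both odds are bounded, in all cases
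\[
|\hat w-w^*|\le C|y|,\qquad |\hat w-w^*+\hat wy|\le C\min(y^2,|y|)\le C\{(\Delta^\T F)^2+|a|\}.
\]
The first inequality completes \eqref{eq:p1}. The second shows that $\hat w-w^*+\hat w\Delta^\T F$ has $L_2$ norm at most $Cs\lambda^2$. Now \eqref{eq:p2} and \eqref{eq:p3} follow from the Cauchy--Schwarz inequality and the fourth-moment conditions. \qed

\subsection{Proof of Proposition \ref{p:or}}

The last assertion is in Lemma \ref{l:on}. To prove \eqref{eq:key}, expand the square one step at a time. For any $h$,
\[
\|H_th\|^2=\sum_{i\le t}\rho_i^2\hat w_i^2(h^\T F_i)^2\|Z_i\|^2+2U_t(h,h).
\]
Apply \eqref{eq:p3} to each coordinate of $Z$. This gives
\begin{equation}\label{eq:sq}
\E_2\|H_th\|^2\le CTm\,h^\T Mh+2\,\E_2U_t(h,h).
\end{equation}

\emph{Step 1: lengths.} For $u\in\mathcal U_d$, put $\nu(u)^2=u^\T Mu+1/d$, which lies in $[1/d,C]$. Let $\mu(u)=\max_{t\le T}\E_2\|H_tu\|^2<\infty$. By \eqref{eq:sq} and \eqref{eq:on}, for each $\theta$ in the grid,
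\[
\mu(u)\le CTm\,\nu(u)^2+2C_1\theta T\nu(u)^2\mu(u)+2C_1L/\theta .
\]
For large $N$ we have $d\le m\le T$, so $\{4C_1T\nu(u)^2\}^{-1}$ lies in $[2N^{-2},1]$. Take the largest grid point not exceeding it. Then
\[
\mu(u)\le CT(m+L)\nu(u)^2 .
\]

\emph{Step 2: inner products.} Insert this bound in \eqref{eq:on}:
\[
\E_2U_T(u,u')\le C\theta T^2(m+L)\nu(u)^2\nu(u')^2+CL/\theta .
\]
The number $\{L/(m+L)\}^{1/2}/\{T\nu(u)\nu(u')\}$ lies between $cN^{-3/2}$ and $d/T\le1$. Taking the largest grid point not exceeding it gives
\begin{equation}\label{eq:ip}
\E_2U_T(u,u')\le CT\sqrt{L(m+L)}\,\nu(u)\nu(u')\qquad(u,u'\in\mathcal U_d).
\end{equation}

\emph{Step 3: a general vector.} We use Maurey's sampling argument \citep{pisier}. Let $h\ne0$. Draw $d$ independent signed coordinate vectors, choosing coordinate $j$ with probability $|h_j|/\|h\|_1$ and giving it the sign of $h_j$. Their average $u\in\mathcal U_d$ satisfies
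\[
\E_uu=h/\|h\|_1,\qquad \E_u\nu(u)^2\le h^\T Mh/\|h\|_1^2+C/d .
\]
Let $u'$ be an independent copy. Both vectors are independent of $\I_2$ given $\I_1$. By bilinearity and \eqref{eq:ip},
\[
\E_2U_T(h,h)=\|h\|_1^2\,\E_{u,u'}\E_2U_T(u,u')\le CT\sqrt{L(m+L)}\,(h^\T Mh+\|h\|_1^2/d).
\]
We have $L\le m+\ell$ and $\sqrt{L(m+L)}/d=\ell(1+m/L)^{1/2}$. By \eqref{eq:sq}, $\E_2\|H_Th/T\|^2$ is therefore bounded by the right side of \eqref{eq:key}.

\emph{Step 4: the population matrix.} We have $\E(H_t-H_{t-1}\mid\mathcal F_{t-1})=Q(\phi_t)$, and $Q$ is affine in $\phi$. Thus $H_Th-TQ(\hat\phi)h$ is a sum of $T$ martingale differences. By \eqref{eq:p3}, its expected squared norm is at most $CTm\,h^\T Mh$. Together with Step 3, this proves \eqref{eq:key}. \qed

\section{Proofs of Theorem \ref{t:main} and Corollary \ref{c:fixed}}

We work on the event of Assumption \ref{a:or} and Proposition \ref{p:ps}. Moments of functions of an observation in $\I_3$ are conditional on $\I_1$ and $\I_2$. Put $b=b(\hat w,\hat\phi)$. By \eqref{eq:bias},
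\[
b=-Q(\hat\phi)\Delta+\E\{\pi^*(\hat w-w^*+\hat w\Delta^\T F)(\phi^*-\hat\phi)Z\}.
\]
Since $|\phi^*-\hat\phi|\le2B$, the second term has norm at most $Cs\lambda^2$ by \eqref{eq:p2}. The first is bounded by \eqref{eq:key} and \eqref{eq:p1}. Directly from \eqref{eq:bias}, also $\|b\|\le C\|\hat w-w^*\|_{L_2}\le C\sqrt s\lambda$. Hence
\begin{equation}\label{eq:b}
\|b\|=O_p(r_N).
\end{equation}
Write $\tau^*=\tau(O;\beta^*,w^*,\hat\phi)=\zeta Z$, where $\zeta=\varepsilon+(R/\pi^*-1)(Y-\hat\phi)$. Then
\begin{equation}\label{eq:diff}
\tau(\beta^*)-\tau^*=R(\hat w-w^*)(Y-\hat\phi)Z .
\end{equation}
By Assumptions \ref{a:or} and \ref{a:z}, the variables $\zeta$, $v^\T\tau^*$ and $v^\T\tau(\beta^*)$ have bounded fourth moments for unit $v$. The eigenvalues of $\Lambda(\hat\phi)$ and $\Sigma(\hat\phi)$ lie in $[c,C]$.

\subsection{Proof of Theorem \ref{t:main}(i)}

The difference \eqref{eq:diff} has mean $b$ and expected squared norm at most $Cms\lambda^2=o(m)$. Therefore
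\begin{equation}\label{eq:score}
\|\te_3\tau(\beta^*)-\te_3\tau^*\|=O_p(r_N)+o_p(\sqrt{m/N}),\qquad\|\te_3\tau^*\|=O_p(\sqrt{m/N}).
\end{equation}
Choose $\delta_N\to0$ with $r_N+\sqrt{m/N}=o(\delta_N)$. The map $-\te_3\tau(\beta)$ is the gradient of a convex function. By Lemma \ref{l:hess}, with probability tending to one its Hessian is at least $cI$ on the ball $\|\beta-\beta^*\|\le\delta_N$. Integrating along rays gives
\begin{equation}\label{eq:mono}
\|\te_3\tau(\beta)-\te_3\tau(\beta^*)\|\ge c\min(\|\beta-\beta^*\|,\delta_N)\quad\text{for all }\beta .
\end{equation}
The gradient at $\beta^*$ is $o_p(\delta_N)$. So, with probability tending to one, the function has a unique minimizer $\hat\beta$, which lies in the ball. Then $\bar\Gamma(\hat\beta-\beta^*)=\te_3\tau(\beta^*)$, where $\bar\Gamma$ is the average Hessian on the segment and $\|\bar\Gamma-\Gamma\|_\op=o_p(1)$. With \eqref{eq:score}, this proves the expansion and the rate.

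Write $\tau(\hat\beta)=\hat\zeta Z$. By \eqref{eq:diff} and the Lipschitz property of $\psi$, $\te_3(\hat\zeta-\zeta)^2=o_p(1)$. The nuclear norm is at most $\sqrt m$ times the Frobenius norm, so
\[
\|\hat\Lambda-\Lambda(\hat\phi)\|_*\le K^2m\,\te_3|\hat\zeta^2-\zeta^2|+\sqrt m\,\|(\te_3-\E)\zeta^2ZZ^\T\|_{\rm F}=o_p(m)+O_p(m^{3/2}/\sqrt N).
\]
This is $o_p(m)$. Since $\|\hat\Gamma-\Gamma\|_\op=o_p(1)$ and $\|\Lambda(\hat\phi)\|_*\le Cm$, the claim for $\hat\Sigma$ follows. \qed

\subsection{Proof of Theorem \ref{t:main}(ii)}

Put $\sigma_j^2=c_j^\T\Sigma(\hat\phi)c_j$, $\hat\sigma_j^2=c_j^\T\hat\Sigma c_j$ and $G_j=\sqrt{N_0}\,c_j^\T\Gamma^{-1}\te_3\tau^*/\sigma_j$. By the Berry--Esseen theorem, the conditional distribution function of each $G_j$ is within $C/\sqrt N$ of $\Phi$. Part (i) and orthonormality give
\[
\frac1m\sum_j\{\sqrt{N_0}\,c_j^\T(\hat\beta-\beta^*)-\sigma_jG_j\}^2=o_p(1),\qquad
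\frac1m\sum_j|\hat\sigma_j^2-\sigma_j^2|\le\frac{\|\hat\Sigma-\Sigma(\hat\phi)\|_*}m=o_p(1).
\]
Let $t_j$ be the studentized statistic, and let $J$ be uniform on $\{1,\ldots,m\}$ and independent of the data. The display implies $t_J-G_J=o_p(1)$. For any $\delta>0$, the average in the theorem is at most $\P(|t_J-G_J|>\delta)+\delta+o(1)$, so it tends to zero. For fixed $m$, the last claim follows from (i) and the conditional Lyapunov theorem. \qed

\subsection{Proof of Theorem \ref{t:main}(iii)}

By \eqref{eq:b}, we may restrict to an event of probability tending to one on which $\|b\|$ is bounded by a nonrandom sequence of order $o(m^{1/4}/\sqrt N)$. Let $W_i=\tau_i(\beta^*)-b$, with covariance $\Omega$. For unit $v$, \eqref{eq:diff} gives $\E[v^\T\{\tau(\beta^*)-\tau^*\}]^2\le C\|\hat w-w^*\|_{L_4}^2=o(1)$. So the eigenvalues of $\Omega$ lie in $[c,C]$, and $\tr\Omega^2\asymp\tr\Omega^4\asymp m$. Also $\E(W_1^\T W_2)^4\le C\E\|W_2\|^4\le Cm^2$. Hence Lemma \ref{l:hall} applies to the first term on the right of
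\begin{equation}\label{eq:u}
\sum_{i\ne k}\tau_i^\T\tau_k=\sum_{i\ne k}W_i^\T W_k+2(N_0-1)\,b^\T\sum_iW_i+N_0(N_0-1)\|b\|^2 .
\end{equation}
The other two terms are $O_p(N^{3/2}\|b\|+N^2\|b\|^2)=o_p(N\sqrt m)$. The average of $(\tau_i^\T\tau_k)^2$ over $i\ne k$ has mean $\tr\{(\Omega+bb^\T)^2\}=\{1+o(1)\}\tr\Omega^2$ and variance $O(m^2/N)$. This proves the coverage statement.

For $\beta\in\mathcal C$, the Cauchy--Schwarz inequality gives $N_0^2\|\te_3\tau(\beta)\|^2\le(1+\sqrt2|z_\eta|)\sum_i\|\tau_i(\beta)\|^2$. The right side is $O_p(Nm)$ uniformly over $\|\beta-\hat\beta\|\le1$. By \eqref{eq:score} and \eqref{eq:mono}, $\sup_{\beta\in\mathcal C}\|\beta-\beta^*\|=O_p(\sqrt{m/N})$.

For the exclusion property we may therefore assume $\|\beta_N-\beta^*\|\le\delta_N$. The mean of $\tau(\beta_N)$ is $b_N=b-\Gamma(\beta_N-\beta^*)+O(\|\beta_N-\beta^*\|^2)$, so $N\|b_N\|^2/\sqrt m\to\infty$. Its second-moment matrix has bounded operator norm. Apply \eqref{eq:u} at $\beta_N$. The first two terms and the critical value are $O_p(N\sqrt m+N^{3/2}\|b_N\|)$. The third term, of order $N^2\|b_N\|^2$, dominates them. \qed

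\subsection{Proof of Theorem \ref{t:main}(iv)}

Since $d\ell\to\infty$ and $\pi^*\ge c$, Proposition \ref{p:or} gives $\E(\hat\phi-\phi^*)^2=o_p(1)$. Replacing $\hat\phi$ by $\phi^*$ changes $\tau^*$ by $(1-R/\pi^*)(\phi^*-\hat\phi)Z$. This has mean zero and expected squared norm $o_p(m)$, so its average is $o_p(\sqrt{m/N})$. Also $\Lambda(\hat\phi)-\Lambda(\phi^*)=\E\{w^*(\hat\phi-\phi^*)^2ZZ^\T\}$ has nuclear norm $o_p(m)$. \qed

\subsection{Proof of Corollary \ref{c:fixed}}

The proofs of Proposition \ref{p:or} and Theorem \ref{t:main} use Assumptions \ref{a:pos} and \ref{a:ps} only through $s\lambda^2\to0$ and the conclusions of Proposition \ref{p:ps}, for some positive semidefinite $M$. Apply Proposition 1 and Lemmas S6 and S9 of \citet{twt} on $\I_1$, with their $\epsilon=1/N$. With probability tending to one, these give
\[
\|\Delta\|_1\le Cs\lambda,\qquad\te_1\{Rw^*(\Delta^\T F)^2\}\le Cs\lambda^2,\qquad\max_{j,k}|(\te_1-\E)(Rw^*F_jF_k)|\le C\lambda .
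\]
The rate condition implies $s\lambda\to0$. Thus $\Delta^\T F\to0$ uniformly, and $w^*=\hat w\exp(\Delta^\T F)$. Take $M=\E(w^*FF^\T)$. Since $\pi^*\ge c$, we have $\Delta^\T M\Delta\le C(s\lambda^2+s^2\lambda^3)\le Cs\lambda^2$. For fixed $m$, $|v^\T Z|\le C\|v\|$. Taylor expansion now gives \eqref{eq:p1}--\eqref{eq:p3}. Finally, the rate condition gives $r_N=o(N^{-1/2})$. \qed

\section{Proof of Theorem \ref{t:low}}

The shared random support below follows the scalar lower bounds of \citet{cg}. The expansion by number of observations follows \citet{bbhls}. The dependence on $m$ comes from an additional random direction $v$.

\subsection{Construction}

Let $X_1,\ldots,X_p$ and the coordinates of $Z$ be independent random signs. Together with the constant $1$ they form $X$. Let $F=(1,X_1,\ldots,X_p)^\T$, and let $Y\in\{-1,1\}$ be independent of $R$ given $X$. Under $P_0$, take $\pi^*=1/2$ and $\phi^*=0$. Put
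\[
\varsigma=\min(1,\sqrt{D/m}),\qquad\delta^2=\frac{\log(p/s^2)}{4N},\qquad\kappa^2=\min(\delta^2/\varsigma,\ 1/s).
\]
The conditions of the theorem imply $\delta^2\asymp\ell/N$. Hence $s\kappa\delta\asymp\underline r_D$ and $s\delta^2\log N\to0$.

Draw a uniform $s$-subset $S$ of $\{1,\ldots,p\}$ and, independently, a uniform $v\in\{\pm m^{-1/2}\}^m$. With $W=\sum_{j\in S}X_j$, define
\[
g=\tanh([\delta W]_{1/2}),\qquad h=[\kappa W]_{1/4},\qquad\pi^*=\frac{1+g}2,\qquad\phi^*=\frac{h\sin(v^\T Z)}{1+g}.
\]
Then $|\logit\pi^*|\le1$ and $|\phi^*|\le1/2$. Model \eqref{eq:ps} holds with $\bar\gamma^\T F=2\delta W$. By Hoeffding's inequality, $\E a^2\le C\exp\{-c/(s\delta^2)\}\le N^{-2}$ for large $N$. The matrices $M$ and $\Gamma$ are identities, $\Var(Y\mid X)\ge3/4$, and $\|\beta^*\|\le1$. The moment conditions follow from Khintchine's inequality. So these distributions belong to $\mathcal P$.

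Independence of the signs gives $\E\{Z\sin(v^\T Z)\}=k_mv$, where
\[
k_m=\sqrt m\,\sin(m^{-1/2})\cos^{m-1}(m^{-1/2})\ge2/5 .
\]
As $g$ and $h$ are odd in $W$,
\[
\beta^*=k_mv\,\E\{h/(1+g)\}=-k_mv\,\E\{gh/(1-g^2)\}.
\]
We have $gh\ge0$. By the Paley--Zygmund inequality, $|W|\ge\sqrt s/2$ with probability at least $3/16$. On that event $gh\ge s\kappa\delta/16$. Hence $|\beta_j^*|\ge c\,\underline r_D/\sqrt m$ for every $j$.

\subsection{Proof of Theorem \ref{t:low}(i)}

The likelihood ratio of one observation relative to $P_0$ is $1+G$, where
\[
G=(2R-1)g+RYh\sin(v^\T Z),\qquad\E_0G=0 .
\]
Let primes refer to an independent draw from the prior, and put $J=|S\cap S'|$. Then
\[
\Theta:=\E_0(GG')=\E(gg')+\tfrac12\E(hh')\,\E\{\sin(v^\T Z)\sin(v'^\T Z)\}.
\]
Expand $g$ in the monomials $\prod_{j\in I}X_j$, $I\subseteq S$. By symmetry the coefficient $g_k$ depends only on $k=|I|$, and $g_0=0$. Therefore
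\[
0\le\E(gg')=\sum_{k\ge1}\binom Jk g_k^2\le\frac Js\sum_{k\ge1}\binom sk g_k^2=\frac Js\,\E g^2\le J\delta^2 .
\]
In the same way, $0\le\E(hh')\le J\kappa^2$. Suppose that $v$ and $v'$ differ in $j$ coordinates, and put $\varrho=\cos(2/\sqrt m)$. The product-to-sum formula gives
\[
|\E\{\sin(v^\T Z)\sin(v'^\T Z)\}|=\tfrac12|\varrho^j-\varrho^{m-j}|\le\tfrac12|m-2j|(1-\varrho)\le|v^\T v'| .
\]
Thus $|\Theta|\le J(\delta^2+\kappa^2|v^\T v'|)$.

The likelihood ratio of the mixture is $\sum_{I\subseteq\{1,\ldots,N\}}\E_{S,v}\prod_{i\in I}G(O_i)$. Its terms are orthogonal under $P_0$, and those with $|I|>D$ are orthogonal to all statistics of degree $D$. By the Cauchy--Schwarz inequality,
\[
(\E_{\rm mix}f-\E_0f)^2\le\Var_0(f)\sum_{k=1}^D\binom Nk\E\Theta^k .
\]
For $k\le D$, Khintchine's inequality gives $\|v^\T v'\|_{L_k}\le\min(1,\sqrt{k/m})\le\varsigma$. Since $J$ is independent of $(v,v')$, we get $\E|\Theta|^k\le(2\delta^2)^k\E J^k$. The sum is therefore at most $\E\exp(2N\delta^2J)-1$. By Lemma \ref{l:hyp} and the choice of $\delta$, this is at most $e^{s/\sqrt p}-1$. \qed

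\medskip
If $v$ is instead fixed at the first coordinate vector, the same argument applies with $\varsigma=1$ and $D=N$. It gives $|\beta_1^*|\ge cs\ell/N$, the single-coordinate bound mentioned after the theorem.

\subsection{Proof of Theorem \ref{t:low}(ii) and (iii)}

Take $D=N$ in (i) and let $f$ be an indicator. The total variation distance between the hypotheses tends to zero, while their targets are at least $cs\ell/N$ apart. This gives the second term in (ii).

For the first term, take $\pi^*=1/2$ and $\phi^*=c_1\sqrt{m/N}\sin(v^\T Z)$ with a small constant $c_1$. The target is $c_1k_m\sqrt{m/N}\,v$. The Kullback--Leibler divergence of the sample law from that under $P_0$ is at most $c_1^2m$. For $m\ge8$, there are at least $2^{m/8}$ choices of $v$ that pairwise differ in at least $m/8$ coordinates. Fano's method then gives the lower bound $c\sqrt{m/N}$ \citep[Lemma 2.9 and Theorem 2.5]{tsy}. For $m<8$, compare a single $v$ with $P_0$. The larger of the two terms is at least half their sum, which proves (ii).

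For (iii), let $r$ denote the supremum in the statement. Apply (i) to $f=\|\check\beta\|^2$, which has degree $\min(2D,N)$. Since $\E_0f^2\le r^4$, we get $\E_{\rm mix}f\le2r^2$ for large $N$. By the triangle inequality, $(\E_{\rm mix}f)^{1/2}\ge c\,\underline r_D-r$. The claim follows. \qed

\section{Proof of Theorem \ref{t:cstl}}

Let $\varepsilon^0=Y-\psi(\beta^{0*\T}Z)$. Then
\[
\tau^0(O;\beta^{0*},w,\phi)=[(1-R)\varepsilon^0+\{R(1+w)-1\}(Y-\phi)]Z .
\]
Its mean is $b(w,\phi)$. So \eqref{eq:b}, \eqref{eq:diff} and the upper moment bounds are unchanged. By Assumption \ref{a:pos}, its covariance at $w=w^*$ is
\[
\E\big([\pi^*w^{*2}(Y-\phi)^2+(1-\pi^*)\{\phi-\psi(\beta^{0*\T}Z)\}^2]ZZ^\T\big)\succeq c\,\E\{(\varepsilon^0)^2ZZ^\T\}.
\]
The Jacobian of $-\te_3\tau^0$ is $\te_3\{(1-R)\psi_1(\beta^\T Z)ZZ^\T\}$. The proof of Lemma \ref{l:hess} applies to it with $(1-R)Z$ in place of $Z$. Finally, the scalar multiplying $Z$ in $\tau^0$ is $K$-Lipschitz in $\beta^\T Z$. These are all the properties of $\tau$ used in the proof of Theorem \ref{t:main}. \qed

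\end{document}
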